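\documentclass[conference,10pt,twocolumn,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\bPsi}{\boldsymbol{\Psi}}
\newcommand{\bOm}{\boldsymbol{\Omega}}
\newcommand{\bGam}{\boldsymbol{\Gamma}}
\newcommand{\bPhi}{\boldsymbol{\Phi}}
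\newcommand{\W}{\mathcal{W}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\fam}{\mathfrak{W}}

\begin{document}

\title{Sparse Signal Separation from\\ One Measurement per Degree of Freedom}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that $\ell_1$-norm based separation in redundant dictionaries, in the general form proposed by Aubel, Studer, Pope, and B\"olcskei, attains the information-theoretic limit. For every $\delta>0$, two signals with sparsity levels $k_1$ and $k_2$ and arbitrary real amplitudes are separated, stably and with high probability, from $(1+\delta)(k_1+k_2)$ measurements. One measurement matrix is designed, the other is any injective matrix, and the analysis operators have polynomial size. For independent stationary ergodic sources we find the exact measurement rate of the program and prove a strong converse. Bounded redundancy suffices to approach this rate in the analysis, synthesis, and hybrid settings alike. Redundancy is essential: without it, very sparse signals need almost two measurements per degree of freedom, whatever the measurement matrix. Finally, when all measurement matrices are prescribed, a joint analysis operator separates every pair of union-of-subspaces models that can be separated at all.
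\end{abstract}

\section{Introduction}

We study the recovery of two signals $\x_1\in\R^{p_1}$ and $\x_2\in\R^{p_2}$ from the $m$ measurements
\[
\y=\A_1\x_1+\A_2\x_2+\e,\qquad \|\e\|_2\le\varepsilon .
\]
For $\ell=1,2$, a known and possibly redundant transform $\bOm_\ell\in\R^{n_\ell\times p_\ell}$ makes $\bOm_\ell\x_\ell$ approximately $k_\ell$-sparse. Aubel \emph{et al.}~\cite{aubel} proposed the convex program
\[
(\mathrm P)\ \left\{\begin{array}{ll}
\underset{\tilde\x_1,\tilde\x_2}{\text{minimize}} & \|\bPsi_1\tilde\x_1\|_1+\|\bPsi_2\tilde\x_2\|_1\\
\text{subject to} & \|\y-\A_1\tilde\x_1-\A_2\tilde\x_2\|_2\le\varepsilon ,
\end{array}\right.
\]
whose single-signal version is
\[
(\mathrm P^*)\quad \underset{\tilde\x}{\text{minimize}}\ \|\bPsi\tilde\x\|_1\quad\text{subject to}\ \|\y-\A\tilde\x\|_2\le\varepsilon .
\]
As written, $(\mathrm P)$ is in ``analysis'' form. The ``synthesis'' and ``hybrid'' forms result from replacing both terms, or one term, of the objective by $\min\{\|\s\|_1:\D_\ell\s=\tilde\x_\ell\}$ for a dictionary $\D_\ell$.

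The basic question about $(\mathrm P)$ is how many measurements it needs. What is known falls into two groups, with a wide gap between them:
\begin{itemize}
\item For \emph{convex programs}, coherence-based guarantees~\cite{aubel,studer} are subject to the square-root bottleneck. For Gaussian or randomly rotated matrices the exact thresholds are known~\cite{dt,almt,mt}. In particular, $\ell_1$-minimization needs about $2k\log(p/k)$ Gaussian measurements to recover a $k$-sparse vector of length $p\gg k$. For Gaussian matrices, a gap to the optimal decoder persists, in general, over a broad class of permutation-invariant convex penalties~\cite{cm}.
\item For \emph{unrestricted decoders}, one measurement per degree of freedom is asymptotically necessary and sufficient. This was shown for one discrete-continuous source by Wu and Verd\'u~\cite{wv}, and for separation, with a fixed injective $\A_2$ and almost every $\A_1$, by Stotz \emph{et al.}~\cite{stotz}. For one source the limit is also reached by message passing~\cite{djm} and by successive cancellation~\cite{yuan}, both with designed matrices.
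\end{itemize}

\subsubsection*{Contributions}
Our main result is that $(\mathrm P)$ itself closes this gap. It stably separates the two signals from $(1+\delta)(k_1+k_2)$ measurements, using operators $\bPsi_\ell$ of polynomial size. The point is to give up the choice $\bPsi_\ell=\bOm_\ell$. We take $\bPsi_\ell$ more redundant than $\bOm_\ell$ and design it together with the measurements. The extra rows encode local hypotheses about the support, and the measurements switch off the terms that belong to false hypotheses.

For stationary ergodic sources, the same idea yields a coding theorem for $(\mathrm P)$, in which the analysis, synthesis, and hybrid forms have the same optimal rate. We also show that redundancy cannot be avoided, and we treat the case where $\A_1$ cannot be designed.

\subsubsection*{Notation}
All vectors and matrices are real. We write $\|\mathbf M\|$ for the spectral norm, $\mathbf M^\dagger$ for the pseudo-inverse, and $[\x]_i$ for the $i$th entry of $\x$. For $0<\alpha\le1$, we call $\mathbf M$ \emph{$\alpha$-conditioned} if $\alpha\|\z\|_2\le\|\mathbf M\z\|_2\le\|\z\|_2$ for all $\z$. After scaling, every injective matrix has this property for some $\alpha$. The $\ell_1$-distance from $\z$ to the set of $k$-sparse vectors is $\sigma_k(\z)$. In the context of $(\mathrm P)$, $\x$ is the concatenation of $\x_1$ and $\x_2$, and $\x^*$ is that of a solution. Subspaces are linear unless called affine. Constants may change from one occurrence to the next.

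\section{Recovery Guarantees}

For a sparse signal, the number of degrees of freedom is the sparsity level. For general random signals we count them as follows.

\begin{defn}[Affine dimension]\label{def:dim}
Let $\x$ be a random vector in $\R^p$. For a countable family $\mathfrak F$ of affine subspaces with $\R^p\in\mathfrak F$, let
\[
d_{\mathfrak F}(\x)=\min\{\dim\W:\ \x\in\W\in\mathfrak F\}.
\]
The affine dimension of $\x$ is the random variable $d(\x)=d_{\mathfrak F}(\x)$, where $\mathfrak F$ minimizes $\Ex\, d_{\mathfrak F}(\x)$.
\end{defn}

The union of a minimizing sequence of families is a minimizer. Adding a subspace to it cannot lower the mean. Hence, for every fixed affine subspace $\W$, almost surely,
\begin{equation}\label{eq:dim}
\x\in\W\ \Longrightarrow\ d(\x)\le\dim\W .
\end{equation}
So $d(\x)$ is almost surely unique. Applying \eqref{eq:dim} to products of affine subspaces shows that $d$ is subadditive under concatenation. Kingman's subadditive ergodic theorem~\cite{kingman} therefore justifies the next definition.

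\begin{defn}[Affine dimension rate]
For a stationary ergodic real process $(X_i)_{i\ge1}$, the affine dimension rate $\kappa$ is the almost sure, constant limit of $d(X_1,\dots,X_p)/p$.
\end{defn}

Suppose, for example, that the $X_i$ are i.i.d.\ with law $(1-\rho)\mu_d+\rho\mu_c$, where $\mu_d$ is discrete and $\mu_c$ has no atoms. A product of atomless laws gives no mass to a hyperplane. Thus $d$ is the number of entries drawn from $\mu_c$, and $\kappa=\rho$.

Our main result assumes no distribution on the signals.

\begin{thm}\label{thm:main}
For every $\delta\in(0,1)$ there is a constant $c=c(\delta)$ with the following property. Let $\bOm_1$, $\bOm_2$, and $\A_2\in\R^{m\times p_2}$ be $\alpha$-conditioned. Let $k_1,k_2$ be integers with $c\le k_\ell\le n_\ell$ and
\begin{equation}\label{eq:threshold}
m\ge(1+\delta)(k_1+k_2).
\end{equation}
Then there are random matrices $\A_1,\bPsi_1,\bPsi_2$, where $\|\A_1\|\le1$ and $\bPsi_\ell$ has at most $n_\ell(2n_\ell/k_\ell)^c$ rows, such that for every fixed pair $\x_1,\x_2$ the following holds with probability at least $1-c/k_1-c/k_2$. For all $\varepsilon\ge0$ and all $\|\e\|_2\le\varepsilon$, every solution of $(\mathrm P)$ satisfies
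\begin{equation}\label{eq:error}
\|\x^*-\x\|_2\le C_0\,\varepsilon+C_1\sum_{\ell=1}^2\frac{\sigma_{k_\ell}(\bOm_\ell\x_\ell)}{\sqrt{k_\ell}} .
\end{equation}
The constants $C_0,C_1$ depend only on $\delta$, $\alpha$, and an upper bound on $n_1/k_1$ and $n_2/k_2$.
\end{thm}

For $\varepsilon=0$ and exactly sparse signals, this is exact separation by a linear program of polynomial size. The factor $1+\delta$ cannot be replaced by a number below $1$, for any decoder. Indeed, take $\bOm_\ell=\I$, fixed supports, and Gaussian amplitudes. If $m<k_1+k_2$, the conditional law of $\x$ given $\y$ has no atoms, so every measurable decoder fails almost surely.

The corresponding statement for one signal reads as follows.

\begin{cor}\label{cor:single}
Let $\delta\in(0,1)$, let $\bOm\in\R^{n\times p}$ be $\alpha$-conditioned, and let $c\le k\le n$ with $c=c(\delta)$. There are a random $\A$ with $\|\A\|\le1$ and at most $(1+\delta)k$ rows, and a random $\bPsi$ with at most $n(2n/k)^c$ rows, such that for every fixed $\x$ the following holds with probability at least $1-c/k$. For all $\varepsilon\ge0$ and all $\y=\A\x+\e$ with $\|\e\|_2\le\varepsilon$, every solution of $(\mathrm P^*)$ satisfies
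\[
\|\x^*-\x\|_2\le C_0\,\varepsilon+C_1\,\sigma_k(\bOm\x)/\sqrt k .
\]
Here $C_0,C_1$ depend only on $\delta$, $\alpha$, and an upper bound on $n/k$.
\end{cor}

Next we determine the measurement rate of $(\mathrm P)$ for sources with memory. No sparsifying transform has to be given.

\begin{thm}\label{thm:ergodic}
Let $\x_1$ and $\x_2$ consist of the first $p_1$ and $p_2$ samples of two independent stationary ergodic processes with affine dimension rates $\kappa_1$ and $\kappa_2$. Fix $\delta>0$ and $\alpha\in(0,1]$, and let $p_1,p_2\to\infty$.

(a) Suppose that $m\ge(\kappa_1+\delta)p_1+(\kappa_2+\delta)p_2$ and that $\A_2$ is $\alpha$-conditioned. There are deterministic $\A_1,\bPsi_1,\bPsi_2$, where $\|\A_1\|\le1$ and $\bPsi_\ell$ has at most $Cp_\ell$ rows, such that with probability tending to one, for all $\varepsilon\ge0$ and $\|\e\|_2\le\varepsilon$, every solution of $(\mathrm P)$ satisfies
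\[
\|\x^*-\x\|_2\le C\varepsilon .
\]
The constant $C$ depends only on $\delta$, $\alpha$, and the two processes. The same holds for the synthesis and hybrid forms, with dictionaries of at most $Cp_\ell$ atoms.

(b) Suppose that $m\le(\kappa_1-\delta)p_1+(\kappa_2-\delta)p_2$ and $\varepsilon=0$. For any $\A_1,\A_2$, and any operators or dictionaries of any size, the probability that $\x$ is the unique solution tends to zero.
\end{thm}

For i.i.d.\ discrete-continuous sources, the threshold is $\rho_1p_1+\rho_2p_2$. This is the limit found in~\cite{stotz} for arbitrary measurable separators.

These results depend on redundancy, and not only on the design of the measurements.

\begin{thm}\label{thm:redundancy}
Let $\A\in\R^{m\times p}$ and $\D\in\R^{p\times N}$ with $m\le p\le N$. Let $\x$ have a uniformly random support of size $k\ge1$ and i.i.d.\ Gaussian amplitudes. Suppose that, with probability at least $1/2$, the problem $\min\{\|\s\|_1:\A\D\s=\A\x\}$ is feasible and all its solutions satisfy $\D\s=\x$. Then $m\ge k$ and
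\begin{equation}\label{eq:red}
N\ge\frac{m}{700}\Big(\frac pk\Big)^{2k/m}.
\end{equation}
\end{thm}

For $m\le(1+\delta)k$ this gives $N/p\ge(p/k)^{(1-\delta)/(1+\delta)}/700$. An invertible $\bPsi$ corresponds to $\D=\bPsi^{-1}$ and $N=p$. Hence $(\mathrm P^*)$ with any invertible $\bPsi$ and any $\A$ needs $m\ge(2-o(1))k$ as $p/k\to\infty$.

Finally, suppose that both $\A_1$ and $\A_2$ are prescribed, as happens when only the sum $\x_1+\x_2$ is measured. It then matters whether $\bPsi$ is block-diagonal, as in $(\mathrm P)$, or acts on both signals jointly.

\begin{thm}\label{thm:prescribed}
Let $\A=[\A_1\ \A_2]\in\R^{m\times p}$ be arbitrary. Let $\cU_\ell\subset\R^{p_\ell}$ be finite unions of subspaces, so that $\cU=\cU_1\times\cU_2$ is a union of, say, $L$ subspaces.

(a) If $\A$ is one-to-one on $\cU$, there are a matrix $\bPsi$ with at most $4L^3mp$ rows and constants $C_0,C_1$ such that, for all $\x$, $\varepsilon\ge0$, and $\|\e\|_2\le\varepsilon$, every solution of $(\mathrm P^*)$ satisfies
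\[
\|\x^*-\x\|_2\le C_0\,\varepsilon+C_1\operatorname{dist}(\x,\cU).
\]

(b) If every unit vector of $\R^m$ is within Euclidean distance $1/3$ of both $\A_1\cU_1$ and $\A_2\cU_2$, then no $\bPsi=\operatorname{diag}(\bPsi_1,\bPsi_2)$ gives such a bound.
\end{thm}

The two hypotheses can hold together. Take $m=4$, let $\cU_\ell$ be the $1$-sparse vectors, and let the columns of $\A_1$ and $\A_2$ be generic fine nets of the sphere.

All proofs are given in the Appendix.

We close this section with a comparison to earlier work. To our knowledge, no convex program was known to attain the limits of~\cite{wv,stotz}. The closest algorithmic result is that of Donoho, Javanmard, and Montanari~\cite{djm}. It gives vanishing mean-square error and robustness to noise, asymptotically, for sparsity proportional to the dimension, and it uses the empirical distribution of the signal. Corollary~\ref{cor:single} gives exact recovery, is nonasymptotic, covers sublinear sparsity, and needs no knowledge of the amplitudes. There is no conflict with~\cite{cm}, since our matrices are not Gaussian and our penalties depend on them.

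Several ingredients are borrowed. The architecture is that of concatenated and multilevel codes~\cite{forney,bz}. Testing a local hypothesis with one extra measurement is the principle of verification decoding~\cite{lm,sudo}. Feldman and Stein~\cite{fs} reached the capacity of binary-input channels by linear programming, using convex hulls of local codes. That device is unavailable here, because the convex hull of a union of subspaces is its span. We also use sampling in the transform domain~\cite{giryes}, annihilation of one component by a parity-check matrix~\cite{ct}, and the conversion from analysis to synthesis in~\cite{emr}. The main new tool is the penalty \eqref{eq:gate}, which performs verification inside an $\ell_1$-norm.

Our results have limitations. The exponent $c(\delta)$ and the constants $C_0,C_1$ are large, so the construction is not practical as it stands. Some growth of $C_1$ with $n/k$ is unavoidable for any decoder~\cite{dipw}. The guarantee of Theorem~\ref{thm:main} holds for each fixed pair of signals, not for all pairs at once. Theorem~\ref{thm:prescribed} is uniform, but its operator is exponentially large in the sparsity level.

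\section{Numerical Examples}

We first illustrate the mechanism by hand. Let $p=3$, and measure $y_1=x_1+x_2+x_3$ and $y_2=g_1x_1+g_2x_2+g_3x_3$ with $(g_1,g_2,g_3)=(-1,0,1)$. The signal $\x=(0,1,0)$ has the same measurements and the same $\ell_1$-norm as $(1/2,0,1/2)$. The hypothesis ``only entry $i$ is nonzero'' predicts the signal $y_1\mathbf 1_i$, where $\mathbf 1_i$ is the $i$th unit vector, and it predicts $y_2=g_iy_1$. Consider the penalty
\[
\sum_{i=1}^3\sum_{j=1}^3\max\big\{|y_2-g_iy_1|,\ |[\tilde\x-y_1\mathbf 1_i]_j|\big\},
\]
with $y_1,y_2$ read as linear forms in $\tilde\x$. Since
\begin{equation}\label{eq:max}
\max\{|a|,|b|\}=\tfrac12|a+b|+\tfrac12|a-b|,
\end{equation}
this penalty is $\|\bPsi\tilde\x\|_1$ for an $18\times3$ matrix $\bPsi$. On the feasible set, $(y_1,y_2)=(1,0)$. The false hypotheses $i=1,3$ each contribute at least $3$, with equality at $\x$. The true hypothesis contributes $\|\tilde\x-\x\|_1$. So $\x$ is the unique solution.

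We next compare thresholds. Let $p_1=p_2=m$, $\A_2=\bOm_1=\bOm_2=\I$, and $k_1=k_2=k$, with $m$ large. For orthogonal $\A_1$, the condition in~\cite{aubel} requires $k<\sqrt m/3$. For a random orthogonal $\A_1$, plain $\ell_1$-separation succeeds up to $k\approx0.19\,m$~\cite{mt}. With a designed $\A_1$, Theorem~\ref{thm:main} allows $k=\rho m$ for every $\rho<0.5$, with redundancy and noise amplification independent of $m$. No decoder allows $\rho>0.5$.

\appendices
\section{Proofs}

We begin with Corollary~\ref{cor:single}, whose proof contains the construction, and then derive the theorems. We write $\Delta f(\x;\h)=f(\x+\h)-f(\x)$. A pair of matrices $(\bGam,\F)$ is called \emph{$C$-sharp at $\x$} if, for all $\h$,
\begin{equation}\label{eq:sharp}
\|\bGam(\x+\h)\|_1-\|\bGam\x\|_1\ge\|\h\|_2-C\|\F\h\|_2 .
\end{equation}

\subsection{Proof of Corollary~\ref{cor:single}}

\subsubsection{Prerequisites}
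We use the theorem of Kashin and Garnaev--Gluskin~\cite{kashin,gg}. It states that there is an absolute constant $c'$ such that, for all integers $1\le r<\nu$, some subspace of $\R^\nu$ of codimension at most $r$ consists of vectors with $\|\uu\|_2^2\le c'r^{-1}\log(e\nu/r)\|\uu\|_1^2$.

\begin{lem}[Outer code]\label{lem:outer}
There is an absolute constant $c_0$ such that for every integer $\nu\ge1$ and real $s>0$ there is a matrix $\bPhi$ with at most $c_0s\log(2+\nu/s)$ orthonormal rows (possibly none) satisfying, for all $\uu\in\R^\nu$,
\[
\|\uu\|_1\ge\sqrt s\,\|\uu\|_2-(\sqrt s+\sqrt\nu)\|\bPhi\uu\|_2 .
\]
\end{lem}

\begin{IEEEproof}
We first find a subspace $\mathcal K$ of at most the stated codimension on which $\|\uu\|_1\ge\sqrt s\|\uu\|_2$. If $s\le1$, take $\mathcal K=\R^\nu$. Otherwise let $r=\lceil\max\{2,3c'\}\,s\log(2+\nu/s)\rceil$. If $r\ge\nu$, take $\mathcal K=\{\mathbf 0\}$. If $r<\nu$, the cited theorem gives $\mathcal K$, because $r\ge s$ implies $\log(e\nu/r)\le3\log(2+\nu/s)$.

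Let the rows of $\bPhi$ be an orthonormal basis of $\mathcal K^\perp$. Write $\uu=\uu'+\uu''$ with $\uu'\in\mathcal K$ and $\uu''\in\mathcal K^\perp$. Then $\|\uu\|_1\ge\sqrt s\|\uu'\|_2-\sqrt\nu\|\uu''\|_2$. The claim follows from $\|\uu'\|_2\ge\|\uu\|_2-\|\uu''\|_2$ and $\|\uu''\|_2=\|\bPhi\uu\|_2$.
\end{IEEEproof}

We now define the local penalty. Let $\fam$ be a family of at most $L$ subspaces of $\R^b$, and let $\V\in\R^{t\times b}$ be injective on each of them. For $\W\in\fam$, fix a linear map $\mathbf R_\W:\R^t\to\W$ with $\mathbf R_\W\V\z=\z$ for $\z\in\W$, and put
\[
\E_\W=\I-\mathbf R_\W\V .
\]
Thus $\E_\W\x$ is the error made when $\x$ is reconstructed from $\V\x$ under the hypothesis $\x\in\W$. It vanishes if the hypothesis is true.

Let $\g\in[-1,1]^b$ be a \emph{checksum}, and let $\U$ be $\V$ with the row $\g^T$ appended. Let $\T\in\R^{q\times b}$ have rows of $\ell_1$-norm at most $1$, and let $M\ge1$. Define
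\begin{equation}\label{eq:gate}
f(\x)=\sum_{\W\in\fam}\sum_{i=1}^q\max\big\{M|\g^T\E_\W\x|,\,|[\T\E_\W\x]_i|\big\}.
\end{equation}
By \eqref{eq:max}, $f$ is an analysis $\ell_1$-penalty with at most $2Lq$ rows. We say that $\g$ \emph{fails} at $\x$ if
\begin{equation}\label{eq:fail}
M|\g^T\E_\W\x|<\|\E_\W\x\|_\infty
\end{equation}
for some $\W\in\fam$. This event does not involve $\T$. We set
\[
\beta=\begin{cases}
0,&\g\text{ does not fail and }\x\in\bigcup\fam,\\
1,&\g\text{ does not fail and }\x\notin\bigcup\fam,\\
L+1,&\g\text{ fails}.
\end{cases}
\]

\begin{lem}[Local verification]\label{lem:gate}
For all $\x$ and $\h$,
\begin{equation}\label{eq:local}
\Delta f(\x;\h)\ge(1-\beta)\|\T\h\|_1-C\|\U\h\|_2 ,
\end{equation}
where $C$ depends only on $M$, $L$, $q$, $b$, and the maps $\mathbf R_\W$. If $\g$ is uniform on $[-1,1]^b$, it fails at a fixed $\x$ with probability at most $L/M$.
\end{lem}

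\begin{IEEEproof}
We have $\E_\W\h=\h-\mathbf R_\W\V\h$. With $C'=M(1+\sqrt b\max_\W\|\mathbf R_\W\|)$, it follows that
\begin{align*}
M|\g^T\E_\W\h|&\le C'\|\U\h\|_2,\\
|[\T\E_\W\h]_i-[\T\h]_i|&\le C'\|\U\h\|_2 .
\end{align*}
Fix $(\W,i)$ and put $a=M|\g^T\E_\W\x|$, $z=[\T\E_\W\x]_i$, and $\xi=[\T\h]_i$. The increment of the corresponding term in \eqref{eq:gate} is at least
\[
\big(\max\{a,|z+\xi|\}-\max\{a,|z|\}\big)-C'\|\U\h\|_2 .
\]
The expression in parentheses is always at least $-|\xi|$. If $\g$ does not fail, then $a\ge\|\E_\W\x\|_\infty\ge|z|$, so the expression is nonnegative. If $\x\in\W$, then $a=z=0$, so it equals $|\xi|$. Summing over $(\W,i)$ gives \eqref{eq:local} with $C=LqC'$.

For the second claim, \eqref{eq:fail} is impossible if $\E_\W\x=\mathbf 0$. Otherwise, condition on all entries of $\g$ except the one that multiplies a largest entry of $\E_\W\x$ in magnitude. Then \eqref{eq:fail} confines this entry to an interval of length $2/M$, which has probability at most $1/M$. A union bound over $\W$ finishes the proof.
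\end{IEEEproof}

Now let $\x$ consist of $B$ blocks $\x_v\in\R^b$. The blocks share $\fam$, $\V$, $M$, and $q$, but each has its own $\g_v$ and $\T_v$, and hence its own $\U_v$, $f_v$, and $\beta_v$.

\begin{lem}[One layer]\label{lem:layer}
Let $\U=\operatorname{diag}(\U_v)$ and $\T=\operatorname{diag}(\T_v)$. For $s>0$, let $f(\x)=2s^{-1/2}\sum_vf_v(\x_v)$, and take $\bPhi$ from Lemma~\ref{lem:outer} with $\nu=qB$. If
\begin{equation}\label{eq:few}
q\sum_v\beta_v^2\le s/4,
\end{equation}
then, for all $\h$,
\[
\Delta f(\x;\h)\ge\|\T\h\|_2-C\big(\|\bPhi\T\h\|_2+\|\U\h\|_2\big).
\]
Here $C$ depends only on the constant in \eqref{eq:local} and an upper bound on $qB/s$.
\end{lem}

\begin{IEEEproof}
By the Cauchy--Schwarz inequality and \eqref{eq:few},
\[
\sum_v\beta_v\|\T_v\h_v\|_1\le\sqrt q\sum_v\beta_v\|\T_v\h_v\|_2\le\frac{\sqrt s}2\|\T\h\|_2 .
\]
Summing \eqref{eq:local} over the blocks therefore gives
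\[
\frac{\sqrt s}{2}\Delta f(\x;\h)\ge\|\T\h\|_1-\frac{\sqrt s}2\|\T\h\|_2-C\sqrt B\|\U\h\|_2 .
\]
It remains to apply Lemma~\ref{lem:outer} to $\|\T\h\|_1$.
\end{IEEEproof}

The next four steps prove the following statement.

\begin{lem}\label{lem:core}
Let $\delta\in(0,1)$ and $c\le k\le n$, with $c=c(\delta)$. There is a random pair $(\bGam,\F)$ of matrices with $n$ columns such that:
\begin{itemize}
\item $\F$ has at most $(1+\delta)k$ rows and $\|\F\|\le1$;
\item $\bGam$ has at most $n(2n/k)^c$ rows and $\|\bGam\z\|_1\le C\|\z\|_1/\sqrt k$ for all $\z$;
\item the pair is $C$-sharp at any fixed $k$-sparse $\x$ with probability at least $1-c/k$.
\end{itemize}
The constant $C$ depends only on $\delta$ and an upper bound on $n/k$.
\end{lem}

\subsubsection{Construction}
We use a binary tree of blocks. Only the local measurements of the top level are taken in full. The penalty on each level, helped by a short outer code, controls the local measurements of the next level.

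Choose $\gamma=\gamma(\delta)\in(0,1)$ so small that
\begin{equation}\label{eq:gamma}
c_0\gamma\sum_{j\ge0}2^{-j}\log(2+4^{j+1}/\gamma)\le\delta/4 .
\end{equation}
Let $\phi(u)=ue^{1-u}$ and $\tau=1/(1+\delta/4)$, so that $\phi(\tau)<1$. Choose $\lambda_0=\lambda_0(\delta)\ge8/\delta$ so large that
\begin{equation}\label{eq:lambda}
\phi(\tau)^{\lambda_0}\le\gamma/64,\qquad(\sqrt e/2)^{\lambda_0}\le1/16 .
\end{equation}
Let $J\ge1$ be the integer for which $\lambda=2^Jk/n$ lies in $[\lambda_0,2\lambda_0)$, and put
\[
t=\lceil\lambda/\tau\rceil,\quad q=2(t+1),\quad B=\lceil n/2^J\rceil,\quad L=2^{Jt}.
\]
For $0\le j\le J$, let $s_j=\gamma k2^{-j}$ and $\pi_j=\gamma16^{-j}/64$. Set $M=(L+1)^5/\pi_J$.

Pad the signal with zeros to length $2^JB$ and permute its entries uniformly at random. All matrices below act on the result, and are composed with this isometry at the end. On level $j\in\{0,\dots,J\}$, split the entries into $B_j=2^jB$ consecutive blocks of length $b_j=2^{J-j}$. For $j<J$, each block is the union of two blocks of the next level, its children.

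Let $\fam_j$ be the family of coordinate subspaces of $\R^{b_j}$ of dimension $\min\{t,b_j\}$. It has at most $L$ members. Let $\V_j$ be the Vandermonde matrix with entries $(i/b_j)^r$, for $0\le r<t$ and $1\le i\le b_j$. It is injective on each member of $\fam_j$. Give every block $v$ an independent uniform checksum $\g_v$, which determines $\U_v$. Let $\U^{(j)}$ be the block-diagonal matrix formed by the $\U_v$ of level $j$. Since $b_J=1$,
\begin{equation}\label{eq:leaves}
\|\U^{(J)}\h\|_2\ge\|\h\|_2 .
\end{equation}

For a block $v$ with children $v',v''$, let $\T_v=2^{-J}\operatorname{diag}(\U_{v'},\U_{v''})$. This matrix has $q$ rows, each of $\ell_1$-norm at most $1$. For $j<J$, let $f^{(j)}$ and $\bPhi_j$ be the penalty and the matrix of Lemma~\ref{lem:layer} on level $j$, with $s=s_j$. Finally, let $\F$ be the stack of
\[
\U^{(0)},\ \ \bPhi_0\U^{(1)},\ \dots,\ \bPhi_{J-1}\U^{(J)},
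\]
divided by $\sqrt{(J+1)(t+1)2^J}$. The entries of every $\U_v$ lie in $[-1,1]$, so $\|\F\|\le1$.

\subsubsection{Bounding the number of measurements}
Since $\lambda\ge8/\delta$, we have $t+1\le(1+\delta/2)\lambda$. Also $B\le k/\lambda+1$. For $k\ge12\lambda_0/\delta$, the number of rows of $\U^{(0)}$ is therefore
\[
(t+1)B\le(1+\delta/2)(k+\lambda)\le(1+3\delta/4)k .
\]
In particular,
\begin{equation}\label{eq:qB}
qB_j\le2^{j+2}k,\qquad qB_j/s_j\le4^{j+1}/\gamma .
\end{equation}
By Lemma~\ref{lem:outer} and \eqref{eq:gamma}, the matrices $\bPhi_j$ together have at most $\delta k/4$ rows. Hence $\F$ has at most $(1+\delta)k$ rows.

\subsubsection{Bounding the number of bad blocks}
Fix a $k$-sparse $\x$ and a level $j<J$. Let $Z_j$ be the number of blocks with more than $t$ nonzero entries. Let $Y_j$ be $(L+1)^2$ times the number of blocks whose checksum fails. Then $\sum_v\beta_v^2\le Z_j+Y_j$. So \eqref{eq:few} holds on level $j$ if both $Z_j$ and $Y_j$ are at most $K_j=s_j/(8q)$.

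The number of nonzero entries in a block is hypergeometric, with mean at most $\lambda2^{-j}\le\tau2^{-j}t$. Chernoff's bound remains valid for sampling without replacement~\cite{hoeffding}. It shows that this number exceeds $t$ with probability at most $\phi(\tau2^{-j})^t$. For $u\in[0,1]$ we have $\phi(u/2)\le(\sqrt e/2)\phi(u)$. By \eqref{eq:lambda} and $t\ge\lambda_0$, the probability is thus at most $\pi_j$.

The counts in disjoint blocks are negatively associated~\cite{jdp}. The indicators that add up to $Z_j$ therefore have nonpositive covariances. With \eqref{eq:qB}, we obtain
\[
\operatorname{Var}Z_j\le\Ex Z_j\le B_j\pi_j\le4^{-j}K_j/2 .
\]
Given the permutation, the checksums fail independently, each with probability at most $L/M\le\pi_j/(L+1)^4$. So the conditional mean and variance of $Y_j$ are also at most $B_j\pi_j$. By Chebyshev's inequality, each of the events $Z_j>K_j$ and $Y_j>K_j$ has probability at most
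\[
\frac{4^{-j}K_j/2}{(K_j/2)^2}=\frac{16q}{\gamma k}\,2^{-j}.
\]
Hence \eqref{eq:few} holds on all levels with probability at least $1-64q/(\gamma k)$. This is at least $1-c/k$, since $q\le6\lambda_0$.

\subsubsection{Combining the levels}
Suppose that \eqref{eq:few} holds on all levels. On level $j$ we have $\T=2^{-J}\U^{(j+1)}$, so Lemma~\ref{lem:layer} gives
\begin{multline*}
2^J\Delta f^{(j)}(\x;\h)\ge\|\U^{(j+1)}\h\|_2-C_*\|\U^{(j)}\h\|_2\\
-C_*\|\bPhi_j\U^{(j+1)}\h\|_2 .
\end{multline*}
By \eqref{eq:qB}, the constant $C_*\ge1$ can be chosen to depend only on $\gamma$, $t$, and $J$. Define $\bGam$ through
\[
\|\bGam\z\|_1=2^J\sum_{j=0}^{J-1}C_*^{J-1-j}f^{(j)}(\z).
\]
With these weights, the terms $\|\U^{(j)}\h\|_2$ for $0<j<J$ cancel. The left-hand side of \eqref{eq:sharp} is therefore at least
\[
\|\U^{(J)}\h\|_2-C_*^J\Big(\|\U^{(0)}\h\|_2+\sum_{j<J}\|\bPhi_j\U^{(j+1)}\h\|_2\Big).
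\]
By \eqref{eq:leaves} and the definition of $\F$, this proves \eqref{eq:sharp}.

Every local penalty satisfies $f_v(\z_v)\le C\|\z_v\|_1$, and $s_j\ge\gamma k2^{-J}$. Hence $\|\bGam\z\|_1\le C\|\z\|_1/\sqrt k$. By \eqref{eq:qB} and $2^J<2\lambda_0n/k$, the number of rows of $\bGam$ is at most
\[
\sum_{j<J}2LqB_j\le8L2^Jk\le16\lambda_0n\,(2\lambda_0n/k)^t .
\]
As $t\le3\lambda_0$ and $2n/k\ge2$, this is at most $n(2n/k)^c$ for a suitable $c(\delta)$. Given $\delta$ and an upper bound on $n/k$, the integers $t$ and $J$ take finitely many values, so the constants are uniform as claimed. This proves Lemma~\ref{lem:core}.

\subsubsection{Recovery guarantee}
Let $\x\in\R^p$ be arbitrary, and let $\z$ be a best $k$-sparse approximation of $\bOm\x$. With probability at least $1-c/k$, the pair $(\bGam,\F)$ is $C$-sharp at $\z$. Moving the base point in \eqref{eq:sharp} from $\z$ to $\bOm\x$ changes the left-hand side by at most $2\|\bGam(\bOm\x-\z)\|_1$. Hence, for all $\h$,
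\begin{multline}\label{eq:robust}
\|\bGam\bOm(\x+\h)\|_1-\|\bGam\bOm\x\|_1\\
\ge\alpha\|\h\|_2-C\|\F\bOm\h\|_2-2C\sigma_k(\bOm\x)/\sqrt k .
\end{multline}
Take $\A=\F\bOm$, $\bPsi=\bGam\bOm$, and $\h=\x^*-\x$. Since $\x$ is feasible, the left-hand side is nonpositive and $\|\A\h\|_2\le2\varepsilon$. The corollary follows with $C_0=C_1=2C/\alpha$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:main}}

For $\ell=1,2$, take $(\bGam_\ell,\F_\ell)$ from Lemma~\ref{lem:core} with parameters $(n_\ell,k_\ell)$. Let $m_\ell$ be the number of rows of $\F_\ell$, so that $m_1+m_2\le m$ by \eqref{eq:threshold}. With probability at least $1-c/k_1-c/k_2$, inequality \eqref{eq:robust} holds for both signals, with a common constant $C$.

The matrix $\mathbf H=\F_2\bOm_2\A_2^\dagger$ has $m_2$ rows and norm at most $1/\alpha$. Its kernel has dimension at least $m_1$. So there is $\mathbf G\in\R^{m\times m_1}$ with orthonormal columns and $\mathbf H\mathbf G=\mathbf 0$. With $w=1+C/\alpha$, set
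\[
\A_1=\mathbf G\F_1\bOm_1,\quad\bPsi_1=\bGam_1\bOm_1,\quad\bPsi_2=w\,\bGam_2\bOm_2 .
\]
Let $\h_\ell=\x_\ell^*-\x_\ell$ and $\rr=\A_1\h_1+\A_2\h_2$. Then $\|\rr\|_2\le2\varepsilon$. Since $\mathbf H\A_1=\mathbf 0$ and $\A_2^\dagger\A_2=\I$,
\begin{align*}
\|\F_2\bOm_2\h_2\|_2&=\|\mathbf H\rr\|_2\le2\varepsilon/\alpha,\\
\|\F_1\bOm_1\h_1\|_2&=\|\A_1\h_1\|_2\le2\varepsilon+\|\h_2\|_2 .
\end{align*}
Add \eqref{eq:robust} for $\ell=1$ to $w$ times \eqref{eq:robust} for $\ell=2$. The left-hand side of the sum is nonpositive, because $\x^*$ is optimal and $\x$ is feasible. Since $w\alpha-C=\alpha$, we get
\begin{multline*}
\alpha\big(\|\h_1\|_2+\|\h_2\|_2\big)\le2C(1+w/\alpha)\,\varepsilon\\
+2Cw\sum_{\ell=1}^2\sigma_{k_\ell}(\bOm_\ell\x_\ell)/\sqrt{k_\ell},
\end{multline*}
which gives \eqref{eq:error}. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:ergodic}}

\subsubsection{A sharp pair for one source}
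Let $\x=(X_1,\dots,X_p)$ come from a process of rate $\kappa$. Choose $\eta>0$ with
\[
5\eta+8c_0\eta\log\big(2+1/(8\eta)\big)<\delta .
\]
There are a length $a$ and a finite family $\mathfrak F$ of subspaces of $\R^a$, each of dimension at most $(\kappa+\eta)a$, such that $(X_1,\dots,X_a)\notin\bigcup\mathfrak F$ has probability less than $\eta^2$. To see this, take $a$ so large that $d(X_1,\dots,X_a)+1\le(\kappa+\eta)a$ with probability greater than $1-\eta^2$. Then pass to a large finite part of the family in Definition~\ref{def:dim} and take linear spans.

Call position $i$ \emph{bad} if the window $(X_i,\dots,X_{i+a-1})$ lies outside $\bigcup\mathfrak F$. Fix an integer $b\ge a/\eta$ and split $\x$ into $B=\lfloor p/b\rfloor$ blocks of length $b$ and a remainder.

Consider a block with at most $\eta b$ bad positions. Some residue class modulo $a$ contains at most $\eta b/a$ of them. The windows that start in this class and fit inside the block cover all but at most $2a$ of its entries. Leave the uncovered entries and the bad windows unconstrained. The block then lies in a product subspace of dimension at most
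\[
(\kappa+\eta)b+\eta b+2a\le(\kappa+4\eta)b .
\]
The subspaces that can arise form a finite family $\fam$, of size $L$, that does not depend on $p$. By Birkhoff's ergodic theorem, with probability tending to one at most $\eta^2bB$ of the first $bB$ positions are bad. In that case at most $\eta B$ blocks lie outside $\bigcup\fam$.

Let $t=\lfloor(\kappa+4\eta)b\rfloor$. A generic $\V\in\R^{t\times b}$ is injective on every member of $\fam$. We use Lemma~\ref{lem:layer} with independent uniform checksums and
\[
\T_v=\I,\quad q=b,\quad M=2(L+1)^3/\eta,\quad s=8\eta bB .
\]
By Lemma~\ref{lem:gate} and Chebyshev's inequality, applied conditionally on $\x$, at most $\eta B/(L+1)^2$ checksums fail, with probability tending to one. Then $\sum_v\beta_v^2\le2\eta B$, which is \eqref{eq:few}. By averaging, for each $p$ we can fix the checksums so that \eqref{eq:few} still holds with probability tending to one.

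Let $\F$ consist of $\U$, $\bPhi$, and direct measurements of the remainder, scaled by a constant so that $\|\F\|\le1$. For large $p$, its number of rows is at most
\[
(t+1)B+c_0s\log\big(2+1/(8\eta)\big)+b\le(\kappa+\delta)p .
\]
With $f$ from Lemma~\ref{lem:layer}, define $\bGam$ by $\|\bGam\z\|_1=2f(\z)+p^{-1/2}\|\z\|_1$. The last term is $1$-Lipschitz in the $\ell_2$-norm. Hence, under \eqref{eq:few}, the pair $(\bGam,\F)$ is $C$-sharp at $\x$, with $C$ independent of $p$. Moreover, $\bGam$ is block-diagonal up to the order of its rows, and its blocks are injective and of bounded size.

\subsubsection{Achievability}
Construct such a pair for each source. Then repeat the proof of Theorem~\ref{thm:main} with $\bOm_\ell=\I$, using \eqref{eq:sharp} in place of \eqref{eq:robust}. This gives (a) in the analysis form.

For each diagonal block $\bPsi_v$ of $\bPsi_\ell$, the set $\{\z:\|\bPsi_v\z\|_1\le1\}$ is a symmetric polytope. Its number of vertices is bounded in terms of the size of $\bPsi_v$. If $\D_v$ has these vertices as columns, then $\|\bPsi_v\z\|_1=\min\{\|\s\|_1:\D_v\s=\z\}$. So the dictionary $\D_\ell=\operatorname{diag}(\D_v)$ has at most $Cp_\ell$ atoms and defines the same penalty as $\bPsi_\ell$. This gives the synthesis and hybrid forms.

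\subsubsection{Converse}
In all three forms, the objective is a polyhedral convex function. Its domain is a finite union of relatively open polyhedra, on each of which it is affine. Suppose that $\x$ is the unique solution, and let $\W$ be the affine hull of a piece that contains $\x$. If a nonzero $\h\in\ker[\A_1\ \A_2]$ were parallel to $\W$, a small step along $\h$ or $-\h$ would not increase the objective. Hence $\dim\W\le m$. Success thus forces $\x$ into one of finitely many affine subspaces of dimension at most $m$.

Fix such a $\W$, and let $\W_1$ be its projection onto $\R^{p_1}$. If $\x\in\W$, then $\x_1\in\W_1$, and $\x_2$ lies in the fiber of $\W$ over $\x_1$. This fiber is an affine subspace of dimension $\dim\W-\dim\W_1$ that depends only on $\x_1$. By \eqref{eq:dim}, independence, and Fubini's theorem, $\x\in\W$ almost surely implies $d(\x_1)+d(\x_2)\le m$. The success probability is therefore at most $\Pr[d(\x_1)+d(\x_2)\le m]$. This tends to zero because $d(\x_\ell)/p_\ell\to\kappa_\ell$. \hfill$\blacksquare$

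\subsection{Proof of Theorem~\ref{thm:redundancy}}

Let $\mathbf d_1,\dots,\mathbf d_{2N}$ be the columns of $\D$ and $-\D$. Put $\uu_i=\A\mathbf d_i$ and $r=\operatorname{rank}(\A\D)$. The hypothesis excludes $r=0$, so $1\le r\le m$. For positive weights $\mathbf w$, the polytope $\mathcal P_{\mathbf w}=\operatorname{conv}\{\uu_i/w_i\}$ has dimension $r$ and contains the origin in its relative interior.

For generic $\mathbf w$, no $\boldsymbol\theta$ satisfies $\boldsymbol\theta^T\uu_i=w_i$ for $r+1$ indices, since any $r+1$ of the $\uu_i$ are linearly dependent. Every facet then contains $\uu_i/w_i$ for exactly $r$ indices, and the corresponding $\uu_i$ are linearly independent. By McMullen's upper bound theorem~\cite{mcmullen}, an $r$-dimensional polytope with at most $2N$ vertices has at most
\[
2\binom{2N}{\lfloor r/2\rfloor}\le2(4eN/m)^{m/2}=:Q
\]
facets. Choose a sequence of generic weights tending to $(1,\dots,1)$ along which the index sets of the facets do not change.

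Every $\y$ in the range of $\A\D$ lies in the cone over some facet, with index set $\mathcal T$, say. Thus $\y=\sum_{i\in\mathcal T}s_i\uu_i$ with $s_i\ge0$, and this representation does not depend on the weights. The supporting functional of the facet shows that it minimizes $\sum_iw_is_i$ among all nonnegative representations of $\y$, for every $\mathbf w$ in the sequence. In the limit it gives a minimizer of the $\ell_1$-norm. Hence every recovered $\x$ lies in one of at most $Q$ subspaces $\operatorname{span}\{\mathbf d_i:i\in\mathcal T\}$, each of dimension at most $m$.

For at least half of the supports, a set of amplitudes of positive measure is recovered. The whole coordinate subspace of such a support lies in one of the $Q$ subspaces. In particular, $m\ge k$. Each of the $Q$ subspaces contains at most $m$ standard unit vectors, and so at most $2^m$ coordinate subspaces. Therefore
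\[
(p/k)^k\le\binom pk\le2^{m+1}Q=2^{m+2}(4eN/m)^{m/2}.
\]
Raising this to the power $2/m$ gives $(p/k)^{2k/m}\le256\,eN/m$, which implies \eqref{eq:red}. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:prescribed}}

\subsubsection{Joint operators}
We apply Lemma~\ref{lem:gate} to the $L$ subspaces of $\cU$, with $b=q=p$, $\V=\A$, and $\T=\I$. Let $R=2L^2m$. Choose $\uu_1,\dots,\uu_R\in\R^m$ such that any $m$ of them are linearly independent, and scale them so that $\g_r=\A^T\uu_r\in[-1,1]^p$. For each of these checksums, $\|\U\h\|_2\le C\|\A\h\|_2$.

Since $\A$ is one-to-one on $\cU$, it is injective on every sum $\W+\W'$ of two of the subspaces. There is thus an $M\ge1$ such that
\[
\|\z\|_\infty\le M\max_{r\in\mathcal R}|\g_r^T\z|
\]
for all $\z$ in any such sum and all index sets $\mathcal R$ of size $m$. If $\x\in\W'$, then $\E_\W\x\in\W+\W'$. For each $\W$, inequality \eqref{eq:fail} then holds for at most $m-1$ checksums. So at most $L(m-1)$ checksums fail at any $\x\in\cU$, and
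\[
\sum_{r=1}^R(1-\beta_r)\ge R-(L+1)L(m-1)\ge1 .
\]
Let $\|\bPsi\,\cdot\|_1$ be the sum of the $R$ penalties \eqref{eq:gate}. Then $\bPsi$ has at most $2LpR=4L^3mp$ rows. By \eqref{eq:local}, the pair $(\bPsi,\A)$ is $C$-sharp at every point of $\cU$, with a single constant $C$. For general $\x$, move the base point from a nearest point of $\cU$ to $\x$, as in \eqref{eq:robust}. This gives (a).

\subsubsection{Block-diagonal operators}
Suppose that $\operatorname{diag}(\bPsi_1,\bPsi_2)$ gives the bound in (a). Then, for $\varepsilon=0$, every $\x\in\cU$ is the unique solution of $(\mathrm P)$. By hypothesis, no unit vector is orthogonal to $\A_\ell\cU_\ell$, so this set spans $\R^m$. The optimal value $\psi(\y)$ of $(\mathrm P)$ is therefore a seminorm on $\R^m$. For $\x_\ell\in\cU_\ell$ and $\y_\ell=\A_\ell\x_\ell$, we have
\begin{equation}\label{eq:additive}
\psi(\y_1-\y_2)=\|\bPsi_1\x_1\|_1+\|\bPsi_2\x_2\|_1=\psi(\y_1)+\psi(\y_2).
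\end{equation}
Let $\Lambda$ be the maximum of $\psi$ on the unit sphere, and choose $\y_1$ and $\y_2$ within distance $1/3$ of a maximizer. The left-hand side of \eqref{eq:additive} is at most $2\Lambda/3$, and the right-hand side is at least $4\Lambda/3$. Hence $\Lambda=0$.

By \eqref{eq:additive}, $\bPsi_\ell$ then vanishes on the span of $\cU_\ell$. Since $\A_\ell$ maps this span onto $\R^m$ for both $\ell$, the vector $\y=\mathbf 0$ has a nonzero feasible point of cost zero. This contradicts uniqueness at $\x=\mathbf 0$ and proves (b). \hfill$\blacksquare$

\end{document}
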